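\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exm}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\setlist[enumerate]{label=(\roman*)}

\title{An exact criterion for globally attracting self-oscillations in relay feedback systems with dead time and strictly convex impulse response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a continuous-time relay feedback system has a globally attracting self-oscillation, for plants that consist of a dead time and a part with integrable, strictly convex impulse response. That part may be any stable, strictly proper relaxation system, of finite or infinite order. The relay has two levels, and its thresholds lie strictly between the two steady-state outputs. For a relay with hysteresis, we prove that all solutions converge to one self-oscillation if and only if the dead time is shorter than the period of the same loop without dead time. The limit is unimodal, and the convergence is robust to small measurement errors and fast sampling. For every positive dead time, with or without hysteresis, exactly one self-oscillation has its switches at least one dead time apart, and it attracts every solution with this property. We also list all other unimodal self-oscillations and show, for symmetric thresholds, that those which do not graze the thresholds are unstable. The proofs rest on a comparison principle for the integrated relay output. An example shows that convexity cannot be replaced by monotonicity.
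\end{abstract}

\section{Introduction}

Thermostats, relaxation oscillators and relay autotuners \cite{AH84} all place a relay in feedback with a linear plant. They are useful because the loop is expected to forget its initial state and settle on one periodic waveform, which is \emph{unimodal}, i.e., has one peak per period. For which plants this expectation is justified is a long-standing question \cite{Ast95,GMD01}. We answer it, by a necessary and sufficient condition, for stable plants whose impulse response is strictly convex after a dead time.

Periodic solutions with two switches per period can be located exactly by Tsypkin's method \cite{Tsy84}, and their local stability can be tested with a Poincar\'e map \cite{Ast95}. Less is known globally. There are sufficient conditions for attraction \cite{Meg96,VG01}, and linear matrix inequalities that certify it for a given finite-dimensional plant \cite{GMD01}. Explicit classes have been treated in orders two and three \cite{Rab18,JR96}. With dead time, first-order plants are well understood \cite{FFS02,LWL04}, but second-order plants can already have many coexisting attractors \cite{Sie06,IRA23}.

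For plants of infinite order, the question is known as the thermostat problem, and early work concentrated on the existence of periodic solutions \cite{GS81,Pru86,Gri87}. For the heat equation with boundary flux control in several dimensions, global attraction has been proved when the hysteresis is wide or the sensor weight is nearly constant \cite{Gur11}. Narrow hysteresis can produce unstable and coexisting cycles \cite{GT10}.

Our starting point is the work of Tong, Grussler and Chong \cite{TGC26,TGC25}, who restrict the shape of the impulse response instead of the order of the plant. They consider discrete-time plants whose impulse response decreases, and possibly is convex, after a delay. For these plants they bound the periods of unimodal self-oscillations and show that several can coexist. Unimodality is a hypothesis in that analysis, and attraction is not addressed, there or in \cite{TGC26b}. Oscillations with more peaks and the continuous-time limit are named in \cite{TGC26} as future directions. Recent work on relay circuits built from relaxation elements \cite{DBK26} likewise assumes a symmetric periodic output.

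The purpose of this paper is to show that, in continuous time, strict convexity decides the question of global attraction. Consider a plant with dead time $L$ whose remaining part has an integrable, strictly convex impulse response. Let the relay have two levels and thresholds strictly inside the static range of the plant. If there is hysteresis, the loop \emph{without} dead time has exactly one self-oscillation. Denoting its period by $P_0$, we prove that
\begin{center}
all solutions converge to one self-oscillation if and only if $L<P_0$.
\end{center}
For example, for the thresholds $\pm\theta$ with $0<\theta<\sum_i k_i$, and the plant
\begin{equation}\label{eq:lags}
 G(s)=e^{-Ls}\sum_{i}\frac{k_i}{1+\tau_i s},\quad k_i,\tau_i>0,
 \qquad\text{the criterion reads}\qquad
 \sum_i k_i\tanh\frac{L}{4\tau_i}<\theta .
\end{equation}
For every $L>0$, and also without hysteresis, we prove convergence of all solutions whose switches are eventually at least $L$ apart. This covers the usual relay test from a steady state. We also find all unimodal self-oscillations; with hysteresis there are exactly $1+\lfloor L/P_0\rfloor$ of them.

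Convex kernels are in general not variation diminishing. For instance, a sum of two different decaying exponentials is not log-concave, hence not totally positive of order two \cite{Kar68}. Our main tool is instead a comparison principle between the integral of the relay output and a triangular wave (Lemma~\ref{lem:comp}). It is similar in spirit to Kolmogorov's comparison with periodic splines \cite{Kol49}. We combine it with several known ideas: P\'olya's decomposition of convex functions into triangles \cite{Pol49}, a selection argument of the type of Peres' lemma \cite{Per88}, the Enestr\"om--Kakeya argument, and the monotone switch count for delayed feedback \cite{MP88,FFS02}. The necessity of $L<P_0$ comes from the familiar reappearance of a periodic solution at larger delays \cite{YP09}, which also underlies \cite[Corollary~1]{TGC26}.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:prob} states the problem. Section~\ref{sec:tools} presents the comparison principle. Section~\ref{sec:main} contains the main results and examples, and Section~\ref{sec:concl} lists what remains open. The proofs are in the Appendix.

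\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $\sigma_n:=(-1)^n$ and $[s]^+:=\max\{s,0\}$. For a pair of numbers $a_+,a_-$, the symbol $a_n$ means $a_+$ for even $n$ and $a_-$ for odd $n$.

A \emph{switching signal} is a function $r:\R\to\{-1,1\}$ with strictly increasing \emph{switching times} $(t_n)_{n\in\Z}$ such that $t_n\to\pm\infty$ as $n\to\pm\infty$ and
\[
 r(t)=\sigma_n\quad\text{for } t_{n-1}<t<t_n .
\]
Its \emph{dwell times} are $h_n:=t_n-t_{n-1}$. We use the same parity convention for signals that have this form only on a half-line, and we identify signals that differ by a time shift. A \emph{square wave} is a switching signal with $h_n=p_n$ for some $p_+,p_->0$.

\subsection{Linear Time-Invariant Systems}
The plant is $G(s)=e^{-Ls}G_0(s)$, where $L\ge0$ is the \emph{dead time} and $G_0$ has impulse response $g$. For a measurable input $r:\R\to[-1,1]$, the outputs of $G_0$ and $G$ are
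\[
 x(t):=\int_0^\infty g(s)\,r(t-s)\,ds,\qquad y(t):=x(t-L).
\]
We also use
\[
 T(s):=\int_s^\infty g(t)\,dt,\qquad \omega(s):=2\int_0^s g(t)\,dt,\qquad s\geq 0.
\]

\section{Problem Statement}\label{sec:prob}

The relay has thresholds $\theta_-\le\theta_+$. It switches to $-1$ when $y$ rises to $\theta_+$, and to $1$ when $y$ falls to $\theta_-$. It has \emph{hysteresis} if $\theta_-<\theta_+$ and is \emph{ideal} otherwise. Unequal relay levels and constant loads can be absorbed into the thresholds. The following two assumptions hold throughout, except in Example~\ref{ex:mono}.

\begin{ass}\label{ass:g}
The impulse response $g$ is strictly convex and integrable on $(0,\infty)$, and $\int_0^\infty g=1$.
\end{ass}

\begin{ass}\label{ass:theta}
The thresholds satisfy $-1<\theta_-\le\theta_+<1$, and $L>0$ if $\theta_-=\theta_+$.
\end{ass}

The value of $\int g$ is only a normalization. Assumption~\ref{ass:g} implies that $g$ is continuous, positive and strictly decreasing, and it allows $g(0+)=\infty$. It holds for every normalized, integrable, completely monotone $g$, i.e., for the relaxation systems of \cite{Wil76,SS26} that are stable and have no feedthrough. To cover measurement errors and sampling, we state the relay law with a tolerance.

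\begin{defn}[Relay law]\label{def:law}
An input $r:\R\to[-1,1]$ \emph{obeys the relay law with tolerance $\eps\ge0$} on an open interval $I$ if, on $I$, it takes only the values $\pm1$, has finitely many switches in each compact subinterval, and satisfies:
\begin{enumerate}[label=(R\arabic*)]
\item $y\le\theta_++\eps$ while $r=1$, and $y\ge\theta_--\eps$ while $r=-1$;
\item $y\ge\theta_+-\eps$ at each switch from $1$ to $-1$, and $y\le\theta_-+\eps$ at each switch from $-1$ to $1$.
\end{enumerate}
It is \emph{slow} on $I$ if consecutive switches in $I$ are at least $L$ apart.
\end{defn}

Since $y$ is continuous, (R1) and (R2) imply $|y(t_n)-\theta_n|\le\eps$. If no tolerance is mentioned, it is zero.

\begin{defn}[Solutions and self-oscillations]
A \emph{solution} is an input that obeys the relay law on $(0,\infty)$ with $y+f$ in place of $y$, where $f$ is continuous on $(0,\infty)$ and $f(t)\to0$ as $t\to\infty$. An \emph{entire solution} obeys the relay law on $\R$, with $f=0$. A \emph{self-oscillation} is a periodic entire solution. It is \emph{unimodal} if $y$ has one local maximum per period.
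\end{defn}

The values of a solution for $t\le0$ are arbitrary, and $f$ represents the free response to an arbitrary initial state. By Lemmas~\ref{lem:mono} and \ref{lem:compact} in the Appendix, solutions never stop switching, entire solutions are switching signals, and the local extrema of their outputs lie exactly at the times $t_n+L$. Thus a self-oscillation is unimodal if and only if it is a square wave.

A solution \emph{converges} to the square wave $r^*$ with dwell times $p_\pm$ if $h_n-p_n\to0$ as $n\to\infty$. With stars marking the quantities that belong to $r^*$, this implies $y(t_n+\cdot)-y^*(t_n^*+\cdot)\to0$ locally uniformly. Our problem is to decide when all solutions converge to the same self-oscillation.

\section{Self-oscillations via comparison}\label{sec:tools}

In this section, $r^*$ is any square wave, with dwell times $p_\pm$. We measure the deviation of a switching signal $r$ from $r^*$ by
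\begin{equation}\label{eq:d}
 d_n:=\sigma_n\Big(\frac{h_n}{p_n}-1\Big).
\end{equation}

\begin{defn}[Record]
An index $n$ is an \emph{upper record} if $d_n+d_{n-1}+\dots+d_{n-k}\ge0$ for all $k\ge0$. It is a \emph{lower record} if all these sums are $\le0$.
\end{defn}

To interpret this, let $Z$ be a continuous function with slope $1/p_+$ where $r=1$ and slope $-1/p_-$ where $r=-1$. For $r^*$, this gives a triangular wave $Z^*$, which we normalize to oscillate between $0$ and $1$. The numbers $d_n$ are the increments of $Z(t_n)-Z^*(t_n^*)$, so a record is a running maximum or minimum of this sequence. At a record, the plant outputs can be compared, although $r$ and $r^*$ may be arbitrarily far out of phase in the past.

\begin{lem}[Comparison principle]\label{lem:comp}
Let $n$ be an upper record of a switching signal, and let $0\le\ell\le\min\{h_n,p_n\}$. Then
\[
 x(t_n-\ell)\ge x^*(t_n^*-\ell),
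\]
with equality only if $h_k=p_k$ for all $k\le n$. For a lower record, the same holds with the inequality reversed.
\end{lem}

A given signal need not have a record, but one of its limits in the remote past does.

\begin{lem}\label{lem:record}
Let $(h_n)_{n\in\Z}$ take values in a compact subset of $(0,\infty)$. Then there are even integers $m_j\to-\infty$ such that $(h_{n+m_j})_{n\in\Z}$ converges termwise to a sequence with an upper or lower record at $0$ or $1$.
\end{lem}

The last tool is a local estimate, which also relies on convexity.

\begin{lem}\label{lem:local}
Let $p_\pm>L$. There are $\eta,C_0>0$ such that, for every switching signal and every $m\in\Z$,
\[
 \sup_{n\le m}|d_n|\le\eta\quad\Longrightarrow\quad
 \sup_{n\le m}|d_n|\le C_0\sup_{n\le m}|y(t_n)-y^*(t_n^*)|.
\]
\end{lem}

\section{Main Results}\label{sec:main}

We first show that there is only one slow entire solution. We then determine when other entire solutions exist, and finally derive the criterion for global attraction.

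\subsection{The slow self-oscillation}

Our first result assumes neither periodicity nor unimodality.

\begin{thm}\label{thm:slow}
Under Assumptions~\ref{ass:g} and \ref{ass:theta}, there is exactly one slow entire solution. It is a square wave, and its dwell times $p_\pm(L)$ have the following properties.
\begin{enumerate}
\item They exceed $L$, and they are continuous and strictly increasing in $L$.
\item If $\theta_-=-\theta_+$, then $p_+(L)=p_-(L)$.
\item If $\theta_-=\theta_+$, then $p_\pm(L)\to0$ as $L\to0$.
\end{enumerate}
\end{thm}

We call this solution the \emph{principal cycle} and denote its period by $P(L):=p_+(L)+p_-(L)$. We set
\[
 P_0:=P(0)\ \text{ if } \theta_-<\theta_+,\qquad P_0:=0\ \text{ if }\theta_-=\theta_+ .
\]

\subsection{Absence and existence of fast self-oscillations}

\begin{thm}\label{thm:absence}
Under Assumptions~\ref{ass:g} and \ref{ass:theta}, if $L<P_0$, then the principal cycle is the only entire solution.
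\end{thm}

This excludes self-oscillations with any number of additional peaks, as well as aperiodic ones. The next result shows that the bound is exact.

\begin{thm}\label{thm:fast}
Let Assumptions~\ref{ass:g} and \ref{ass:theta} hold.
\begin{enumerate}
\item For each integer $k\ge0$ with $kP_0\le L$, the equation $L_k+kP(L_k)=L$ has exactly one root $L_k$. The unimodal self-oscillations are exactly the principal cycles of the dead times $L_k$, and these are distinct. Hence there are $1+\lfloor L/P_0\rfloor$ of them with hysteresis, and infinitely many for the ideal relay.
\item Let $\theta_-=-\theta_+$, $k\ge1$ and $kP_0<L$. Then the $k$-th of these self-oscillations is unstable: there is a different entire solution with $h_n\to P(L_k)/2$ as $n\to-\infty$.
\end{enumerate}
\end{thm}

\subsection{Global attraction}

We can now state our main result.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:g} and \ref{ass:theta}, the following are equivalent:
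\begin{enumerate}
\item $L<P_0$.
\item Every solution converges to the principal cycle.
\item The principal cycle is the only entire solution.
\item The principal cycle is the only unimodal self-oscillation.
\end{enumerate}
\end{thm}

In particular, without dead time the principal cycle is globally attracting for every positive hysteresis width. The equivalence of (ii) and (iv) means that, for these plants, counting the square waves found by Tsypkin's method decides global attraction.

\begin{rem}
If $L=kP_0>0$, the output of the $k$-th cycle \emph{grazes} the thresholds, i.e., it reaches them without crossing. It is a solution because a relay may switch on reaching its threshold. In Theorem~\ref{thm:main}, this convention matters only for $L=P_0$.
\end{rem}

For symmetric thresholds, the criterion is one explicit inequality.

\begin{cor}\label{cor:sym}
Let $\theta_\pm=\pm\theta$ and $L>0$. Then every solution converges to the principal cycle if and only if
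\[
 \theta>\alpha(L):=1-2\sum_{k\ge1}(-1)^{k-1}T(kL/2).
\]
\end{cor}

Here $\alpha(L)$ is the peak response of the plant to a symmetric square wave of period $L$. The convergence is also uniform and robust.

\begin{thm}\label{thm:robust}
Let Assumptions~\ref{ass:g} and \ref{ass:theta} hold, and write $p_\pm=p_\pm(L)$. If $L<P_0$, there are $\eps_0,C>0$ with the following properties.
\begin{enumerate}
\item If $r$ obeys the relay law on $\R$ with tolerance $\eps\le\eps_0$, then $|h_n-p_n|\le C\eps$ for all $n$.
\item For each $\delta>0$ there is a time $K$ such that, if $r$ obeys the relay law on $(0,\infty)$ with tolerance $\eps\le\eps_0$, then $|h_n-p_n|\le C\eps+\delta$ whenever $t_{n-1}\ge K$.
\item Every solution converges to the principal cycle. If $g(t)$ and $f(t)$ decay exponentially as $t\to\infty$, then $h_n-p_n$ decays exponentially.
\end{enumerate}
If $L\ge P_0$, then (i) and (ii) hold for inputs that are slow on the stated interval, and (iii) holds for solutions that are eventually slow.
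\end{thm}

For $L<P_0$, part (i) includes orbital stability: it applies to a solution that follows the cycle until time $0$ and is then perturbed by some $f$ with $|f|\le\eps$. For arbitrary $L$, slowness is easy to arrange.

\begin{cor}\label{cor:test}
Let $L>0$, with or without hysteresis. A solution with $f=0$ that is constant on some interval of length $L$ in $(0,\infty)$ converges to the principal cycle.
\end{cor}

This covers the relay test in which the plant starts at a steady state, with input in $[-1,1]$, and the relay is held until the output responds.

Theorem~\ref{thm:robust} also describes the limit of fast sampling. Consider the \emph{sampled loop}, in which the relay acts only at the times $\tau,2\tau,\dots$. At such a time it switches from $1$ to $-1$ if $y\ge\theta_+$, and from $-1$ to $1$ if $y\le\theta_-$. When $L/\tau$ is an integer, this is a discrete-time loop whose plant has a delayed, decreasing and convex impulse response, as in \cite[Corollary~2]{TGC26}.

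\begin{cor}\label{cor:sampled}
Let $\omega(\tau)\le\eps_0$. Suppose that $L<P_0$, or that $L>0$ and the relay output is constant on some interval of length $L$ in $(0,\infty)$. Then the sampled loop satisfies
\[
 \limsup_{n\to\infty}|h_n-p_n|\le C\,\omega(\tau).
\]
If $g(0+)$ is finite, the right-hand side is at most $2Cg(0+)\tau$.
\end{cor}

\begin{exm}[Parallel lags]
For the plant in \eqref{eq:lags} with $\sum_ik_i=1$, we have $T(s)=\sum_ik_ie^{-s/\tau_i}$. Hence $\alpha(L)=\sum_ik_i\tanh(L/(4\tau_i))$, which is the criterion stated in the Introduction. For instance, let $k_1=k_2=1/2$, $\tau_1=1$, $\tau_2=10$ and $L=1$. For $0\le\theta<1$, global attraction holds exactly when $\theta>\alpha(1)\approx0.135$.
\end{exm}

\begin{exm}[A thermostat in any dimension]
On a bounded smooth domain $\Omega$, consider
\[
 v_t=\Delta v\ \text{ in }\Omega,\qquad
 \partial_{\mathbf n}v+v=q\,r(t-L)\ \text{ on }\partial\Omega,
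\]
with $0\ne q\in L^2(\partial\Omega)$, and let the relay read the collocated measurement $\int_{\partial\Omega}qv$. Let $\lambda_j>0$ and $e_j$ be the Robin eigenvalues and orthonormal eigenfunctions, and put $q_j=\int_{\partial\Omega}qe_j$. Up to normalization, $g(t)=\sum_jq_j^2e^{-\lambda_jt}$. The static gain $Q=\sum_jq_j^2/\lambda_j$ is finite by the trace theorem, and free responses decay exponentially. Hence, for $L=0$ and any $-Q<\theta_-<\theta_+<Q$, the dwell times converge exponentially to those of a single cycle, from every initial temperature in $L^2(\Omega)$. For thresholds $\pm\theta$ with $0<\theta<Q$, this persists under dead time if and only if $\sum_j(q_j^2/\lambda_j)\tanh(\lambda_jL/4)<\theta$.
\end{exm}

\begin{exm}[Monotonicity is not enough]\label{ex:mono}
Let $L=0$, $\theta_\pm=\pm1/4$, and let $g(t)=0.9+0.1e^{-t}$ for $t<1$ and $g(t)=0.1e^{-t}$ for $t\ge1$. This $g$ is strictly decreasing but not convex. Its response to a symmetric square wave of half-period $h$ is strictly monotone between switches and has the peak value
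\[
 0.9\,\operatorname{dist}(1,2h\Z)+0.1\tanh(h/2).
\]
This value tends to $0$ as $h\to0$, exceeds $0.3$ at $h=1/3$, is below $0.03$ at $h=1/2$, and exceeds $0.9$ at $h=1$. So it equals $1/4$ at least three times. The loop has at least three slow unimodal self-oscillations, and none is globally attracting.
\end{exm}

\section{Conclusion}\label{sec:concl}

For stable plants with a strictly convex impulse response after a dead time, and thresholds inside the static range, a two-level relay produces a unique slow oscillation. It is unimodal, and it attracts all solutions exactly when the dead time is shorter than the delay-free period.

Several questions remain. For $L\ge P_0$, we have not classified the fast entire solutions that are not unimodal, and we have not proved that almost every solution becomes slow. Instability of the fast unimodal cycles is established only for symmetric thresholds and without grazing. Relays with a dead zone and plants with an integrator are not covered.

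\appendix

\section{Auxiliary Results}

\begin{lem}\label{lem:mono}
Let $r:\R\to[-1,1]$ be measurable.
\begin{enumerate}
\item $|x(t)-x(t')|\le\omega(|t-t'|)$ for all $t,t'$.
\item Let $r=\sigma\in\{-1,1\}$ on $(a,b)$. Then $\sigma x(t)\ge1-2T(t-a)$ on $[a,b]$, and on this interval $\sigma x$ is strictly increasing or identically $1$.
\item For a switching signal, $\sigma_nx$ is strictly increasing on $[t_{n-1},t_n]$, and there
\begin{equation}\label{eq:x}
 \sigma_nx(t)=1-2\sum_{k\ge0}(-1)^kT(t-t_{n-1-k}).
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Extend $g$ by zero. Since $g$ decreases on $(0,\infty)$, the $L^1(\R)$ norm of $g(\cdot+s)-g$ is $\omega(s)$, which gives (i). For $t\in[a,b]$,
\[
 \sigma x(t)=1-\int_{-\infty}^ag(t-s)\,(1-\sigma r(s))\,ds .
\]
Here $0\le1-\sigma r\le2$ and $g$ is strictly decreasing. This gives (ii) and (iii).
\end{proof}

Fix $\eps_1>0$ with $\max|\theta_\pm|+\eps_1<1$. If $\theta_-<\theta_+$, we also require $4\eps_1\le\theta_+-\theta_-$, and we choose $\underline h>0$ with $\omega(\underline h)<(\theta_+-\theta_-)/2$. If $\theta_-=\theta_+$, we put $\underline h:=L$. Finally, we choose $\overline h>\max\{L,\underline h\}$ with
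\begin{equation}\label{eq:hbar}
 1-2T(\overline h-L)>\max|\theta_\pm|+\eps_1 .
\end{equation}

\begin{lem}\label{lem:compact}
\begin{enumerate}
\item Let $r$ obey the relay law on $I$ with tolerance $\eps_1$. Then $r$ is not constant on any subinterval of length $\overline h$. If $\theta_-<\theta_+$ or $r$ is slow on $I$, consecutive switches in $I$ are at least $\underline h$ apart.
\item Let $r_j$ obey the relay law on $(a_j,\infty)$ with tolerance $\eps^{(j)}\le\eps_1$, where $a_j\to-\infty$ (or $a_j=-\infty$) and $\eps^{(j)}\to\eps$. Let each $r_j$ have $t_0=0$, and suppose that $\theta_-<\theta_+$ or that all $r_j$ are slow. Then, along a subsequence, the dwell times converge termwise and the outputs locally uniformly to those of a switching signal. This signal obeys the relay law on $\R$ with tolerance $\eps$, and it is slow if all $r_j$ are.
\end{enumerate}
\end{lem}

\begin{proof}
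(i) The first claim follows from (R1), Lemma~\ref{lem:mono}(ii) and \eqref{eq:hbar}. With hysteresis, (R2) shows that $y$ changes by at least $(\theta_+-\theta_-)/2$ between consecutive switches, and Lemma~\ref{lem:mono}(i) applies. Without hysteresis, $\underline h=L$.

(ii) By (i) and a diagonal argument, the dwell times converge along a subsequence, so $r_j$ converges almost everywhere. The outputs converge by dominated convergence, and locally uniformly by Lemma~\ref{lem:mono}(i). The inequalities (R1), (R2) and $h_n\ge L$ pass to the limit.
\end{proof}

For a switching signal, define $N(n)\ge0$ by
\begin{equation}\label{eq:N}
 t_{n-N(n)-1}<t_n-L\le t_{n-N(n)} .
\end{equation}
Thus $N(n)$ is the number of switches in $[t_n-L,t_n)$.

\begin{lem}\label{lem:count}
\begin{enumerate}
\item For an entire solution, $N(n)$ is even and nonincreasing in $n$.
\item Let $k\ge0$ and $m\in\Z\cup\{\infty\}$. Suppose that a switching signal satisfies $y(t_n)=\theta_n$ and $t_{n-2k-1}\le t_n-L\le t_{n-2k}$ for all $n\le m$. Then (R1) and (R2) hold up to and including time $t_m$, or for all times if $m=\infty$.
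\end{enumerate}
\end{lem}

\begin{proof}
(i) Just before $t_n$, we have $\sigma_ny\le\sigma_n\theta_n=\sigma_ny(t_n)$. By Lemma~\ref{lem:mono}(iii), $n-N(n)$ therefore has the parity of $n$. The sequence $n-N(n)$ is nondecreasing by \eqref{eq:N} and alternates in parity, so it is strictly increasing.

(ii) For even $n$, Lemma~\ref{lem:mono}(iii) shows that on $[t_{n-1},t_n]$ the output $y$ first decreases from $\theta_-$ and then increases to $\theta_+$. Hence $y\le\theta_+$ there. Odd $n$ are analogous.
\end{proof}

\begin{lem}[Wiener's lemma, see \cite{GRS64}]\label{lem:wiener}
Let $a(w)=\sum_{j\ge0}a_jw^j$ with $\sum_j|a_j|<\infty$. If $a$ has no zero on $|w|=1$, then $1/a$ has an absolutely convergent Fourier series on that circle. If $a$ has no zero in $|w|\le1$, then the Taylor coefficients of $1/a$ are absolutely summable.
\end{lem}

\section{Proof of Lemma~\ref{lem:comp}}

Replacing $r,r^*$ by $-r,-r^*$, and shifting the index by one, exchanges upper and lower records. So let $n$ be an upper record. Shift time so that $t_n=t_n^*=0$, and choose $Z(0)=Z^*(0)$. Then $Z(t_k)\le Z^*(t_k^*)$ for all $k\le n$. That is, on $(-\infty,0]$ all peaks of $Z$ are at most $1$ and all troughs of $Z$ are at most $0$.

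\emph{Step 1: an area inequality.} For $s\ge0$, let $z(s):=[Z(-s)]^+$ and $z^*(s):=Z^*(-s)$. We claim that
\begin{equation}\label{eq:area}
 \int_0^Mz(s)\,ds\le\int_0^Mz^*(s)\,ds\qquad\text{for all }M\ge0 .
\end{equation}
Let $P=p_++p_-$, and first let $n$ be odd, so that $z(0)=z^*(0)=0$. The graph of $z^*$ consists of triangular teeth of base $P$ and height $1$. Since the troughs of $Z$ are nonpositive, the graph of $z$ consists of zero stretches and of teeth with the same slopes and height at most $1$. A tooth of base $b\le P$ has area $b^2/(2P)$.

In any interval $I$ of length $b\le P$, the set where $z^*\le\lambda$ has measure at most $\lambda P$. Therefore
\begin{equation}\label{eq:tooth}
 \int_Iz^*(s)\,ds\ge\int_0^{b/P}(b-\lambda P)\,d\lambda=\frac{b^2}{2P}.
\end{equation}

Let $a$ be the last zero of $z$ in $[0,M]$. A tooth starting at $a$ lies below the full tooth starting at $a$, so $z(s)\le z^*(s-a)$ on $[a,M]$. The interval $[0,a]$ splits into finitely many complete teeth and zero stretches. Translate these pieces by $M-a$, and use \eqref{eq:tooth} for the teeth and $z^*\ge0$ for the rest. We obtain
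\[
 \int_a^Mz\le\int_0^{M-a}z^*,\qquad \int_0^az\le\int_{M-a}^Mz^*,
\]
and the sum of these inequalities is \eqref{eq:area}.

If $n$ is even, then $d_n\ge0$ gives $h_n\ge p_+$. So $z=z^*$ on $[0,p_+]$, both vanish at $p_+$, and the same argument applies from there.

\emph{Step 2: convexity.} Let $W:=Z-Z^*$. Then $\dot W=\kappa(r-r^*)$ with $\kappa:=\frac1{2p_+}+\frac1{2p_-}$, and $W=0$ on $[-\ell,0]$. By \eqref{eq:area},
\[
 J(M):=-\int_{-M}^0W(t)\,dt\ge0\qquad\text{for all }M\ge0 .
\]
Since $g$ is convex and vanishes at infinity, $g(s)=\int_{(0,\infty)}[M-s]^+\,\nu(dM)$, where $\nu=g''$ is a nonnegative measure. By strict convexity, $\nu$ is positive on every open interval. Fubini's theorem and integration by parts give
\[
 \kappa\big(x(-\ell)-x^*(-\ell)\big)
 =\int\!\!\int_0^M(M-s)\,\dot W(-\ell-s)\,ds\;\nu(dM)
 =\int J(M+\ell)\,\nu(dM)\ge0 .
\]
If equality holds, the continuous function $J$ vanishes on $(\ell,\infty)$. Then $W=0$ on $(-\infty,0]$, so $h_k=p_k$ for all $k\le n$. \hfill$\Box$

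\section{Proof of Lemma~\ref{lem:record}}

Choose $(c_n)$ with $c_n-c_{n-1}=d_n$. These increments are bounded. We claim that, for each $j\ge1$, there is $n_j\le-j$ such that
\[
 \max_{n_j-j\le k\le n_j}c_k\le c_{n_j}+\frac1j
 \qquad\text{or}\qquad
 \min_{n_j-j\le k\le n_j}c_k\ge c_{n_j}-\frac1j .
\]
Suppose not. Then from every $n\le-j$ we can go back at most $j$ steps and increase $c$ by more than $1/j$. Repeating this and using the boundedness of the increments, we get $c_k\to+\infty$ as $k\to-\infty$. In the same way $c_k\to-\infty$, a contradiction.

Pass to a subsequence along which the alternative and the parity of $n_j$ are fixed. Let $m_j$ be the even integer with $n_j-m_j\in\{0,1\}$. Along a further subsequence, $(h_{n+m_j})_n$ converges termwise, and the limit has a record at $n_j-m_j$. \hfill$\Box$

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

\emph{Step 1: linearization.} Choose $\eta_0>0$ with $\ell_0:=(1-\eta_0)\min p_\pm>L$, and let $|d_k|\le\eta\le\eta_0$ for $k\le m$. Fix $n\le m$, and put $s_k:=h_n+\dots+h_{n-k}-L$. By \eqref{eq:x},
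\begin{equation}\label{eq:yn}
 \sigma_ny(t_n)=1-2\sum_{k\ge0}(-1)^kT(s_k).
\end{equation}
We have $g(s_k)\le\mu_k:=g((k+1)\ell_0-L)$, and $\sum_k\mu_k<\infty$. Define
\[
 \beta_{n,j}(h):=2p_{n-j}\sum_{i\ge0}(-1)^ig(s_{j+i}),\qquad j\ge0 .
\]
This expression, and each of its partial sums, lies in $[0,2p_{n-j}\mu_j]$. Apply the fundamental theorem of calculus to the partial sums in \eqref{eq:yn}, along the segment from $(p_k)$ to $(h_k)$, and pass to the limit by dominated convergence. This gives
\begin{equation}\label{eq:lin}
 y(t_n)-y^*(t_n^*)=\sum_{j\ge0}(\beta^*_{n,j}+E_{n,j})\,d_{n-j},
\end{equation}
where $\beta^*_{n,j}:=\beta_{n,j}(p)$, and $\beta^*_{n,j}+E_{n,j}$ is the mean of $\beta_{n,j}$ over the segment. By the continuity of $g$ and dominated convergence,
\begin{equation}\label{eq:E}
 \sum_{j\ge0}|E_{n,j}|\to0\quad\text{as }\eta\to0,\text{ uniformly in $n$ and in the signal.}
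\end{equation}

The coefficients $\beta^*_{n,j}$ are $2$-periodic in $n$. For $h=p$, we have $s_{j+2i+1}-s_{j+2i}=p_{n-j-1}$, and $p_{n-j}p_{n-j-1}=p_+p_-$. Hence
\[
 \beta^*_{n,j}=2p_+p_-\sum_{i\ge0}\frac{g(s_{j+2i})-g(s_{j+2i+1})}{s_{j+2i+1}-s_{j+2i}} .
\]
By strict convexity, each difference quotient decreases when $j$ is increased by one. Therefore
\begin{equation}\label{eq:dec}
 \beta^*_{n,0}>\beta^*_{n,1}>\beta^*_{n,2}>\dots>0 .
\end{equation}

\emph{Step 2: inversion.} Let $(\mathcal Bd)_n:=\sum_j\beta^*_{n,j}d_{n-j}$. On the pairs $(d_{2k},d_{2k+1})$, the operator $\mathcal B$ acts as a causal convolution with a summable sequence of $2\times2$ matrices $B_i$. The matrix $B_0$ is lower triangular with positive diagonal. We claim that $B(w):=\sum_iB_iw^i$ is invertible for $|w|\le1$.

Otherwise there are $w$ with $0<|w|\le1$ and a nonzero complex sequence $v$ with $v_{n-2}=wv_n$ and $\mathcal Bv=0$. If $w=1$, then
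\[
 v_n\sum_i\beta^*_{n,2i}=-v_{n-1}\sum_i\beta^*_{n,2i+1}\quad\text{for all }n,
\]
which contradicts \eqref{eq:dec} at an index where $|v_n|$ is maximal. If $w\ne1$, put $c_n:=(v_n+v_{n-1})/(1-w)$. Then $c_n-c_{n-1}=v_n$ and $c_{n-2}=wc_n$, and summation by parts gives
\[
 \beta^*_{n,0}\,c_n=\sum_{j\ge1}(\beta^*_{n,j-1}-\beta^*_{n,j})\,c_{n-j}.
\]
By \eqref{eq:dec}, $c_n$ is an average of all earlier values with positive weights. The maximum of $|c_k|$ over $k\le1$ is attained at some $n\in\{0,1\}$. Hence $c_k=c_n$ for all $k\le n$, and so $v=0$. This proves the claim.

By Lemma~\ref{lem:wiener} applied to $\det B$, the operator $\mathcal B$ has a causal inverse with summable coefficients. So there is $C_1$ such that $\sup_{n\le m}|d_n|\le C_1\sup_{n\le m}|(\mathcal Bd)_n|$ whenever the left-hand side is finite. By \eqref{eq:E}, we can choose $\eta$ with $\sum_j|E_{n,j}|\le1/(2C_1)$. Then \eqref{eq:lin} gives the lemma with $C_0=2C_1$. \hfill$\Box$

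\section{Proof of Theorem~\ref{thm:slow}}

\emph{Existence.} Let $\ell:=\max\{L,\underline h\}$. For $(p_+,p_-)\in[\ell,\overline h]^2$, let $Y_+$ and $Y_-$ be the values of $y^*$ at the even and the odd switching times of the corresponding square wave. They are continuous in $(p_+,p_-)$. By Brouwer's theorem, the map
\[
 (p_+,p_-)\mapsto(p_++\theta_+-Y_+,\;p_--\theta_-+Y_-),
\]
followed by the projection onto $[\ell,\overline h]^2$, has a fixed point.

At this point, $Y_+<\theta_+$ would force $p_+=\overline h$, which is impossible by Lemma~\ref{lem:mono}(ii) and \eqref{eq:hbar}. So $Y_+\ge\theta_+$, and likewise $Y_-\le\theta_-$. Suppose that $p_+=\ell$. If $\ell=L$, then $Y_+=\min x^*<Y_-$. If $\ell=\underline h>L$, then $Y_+-Y_-\le\omega(\underline h)<\theta_+-\theta_-$. Both contradict $Y_+-Y_-\ge\theta_+-\theta_-\ge0$. Hence $p_+>\ell$, which forces $Y_+=\theta_+$. Likewise $p_->\ell$ and $Y_-=\theta_-$. By Lemma~\ref{lem:count}(ii), this square wave $r^*$ is a slow entire solution, and $p_\pm>L$.

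\emph{Uniqueness.} Let $r$ be any slow entire solution, and define $d$ by \eqref{eq:d} with the reference $r^*$. Take $m_j$ from Lemma~\ref{lem:record}. By Lemma~\ref{lem:compact}, the limit sequence belongs to a slow entire solution. At its record $n$, we have $x(t_n-L)=\theta_n=x^*(t_n^*-L)$. This is the equality case of Lemma~\ref{lem:comp}, so the limit agrees with $(p_k)$ for $k\le0$. Thus
\begin{equation}\label{eq:past}
 d_{m_j+k}\to0\quad\text{as }j\to\infty,\text{ for each }k\le0 .
\end{equation}

Let $\eta$ be as in Lemma~\ref{lem:local}, and suppose that $|d_m|>\eta$ for some $m$. For large $j$, let $n_j$ be the first index after $m_j$ with $|d_{n_j}|>\eta$. By \eqref{eq:past}, for each fixed $i\ge1$ we have $|d_{n_j-i}|\le\eta$ for all large $j$. Shifting $n_j$ to $n\in\{0,1\}$ and passing to a limit, we obtain a slow entire solution with deviations
\[
 |\tilde d_k|\le\eta\ \text{ for }k<n,\qquad|\tilde d_n|\ge\eta .
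\]
Lemma~\ref{lem:local} gives $\tilde d_k=0$ for $k<n$. For a fixed past, $\sigma_ny(t_n)$ is strictly increasing in $h_n\ge L$ by Lemma~\ref{lem:mono}(iii). So $y(t_n)=\theta_n$ forces $\tilde d_n=0$, a contradiction. Hence $\sup_n|d_n|\le\eta$, and Lemma~\ref{lem:local} gives $d=0$.

\emph{Property (i).} As $L$ varies near a value allowed by Assumption~\ref{ass:theta}, the dwell times stay in a compact subset of $(0,\infty)$ by Lemma~\ref{lem:compact}(i). Each of their limit points gives a slow entire solution, so continuity follows from uniqueness.

For monotonicity, let $L'>L$. Let $r$ be the principal cycle for $L'$, and use the one for $L$ as the reference. Then $d$ alternates between two values $d_+$ and $d_-$, and we must show that $d_+>0>d_-$. If this fails, one of the following holds:
\[
 d_+\le0\text{ and }d_++d_-\le0,\qquad\text{or}\qquad d_-\ge0\text{ and }d_++d_-\ge0 .
\]
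In the first case, $0$ is a lower record. Lemma~\ref{lem:comp} gives $x(t_0-L)\le\theta_+=x(t_0-L')$, although $x$ is strictly increasing on $[t_0-L',t_0]$. In the second case, $1$ is an upper record, and $x(t_1-L)\ge\theta_-=x(t_1-L')$ is impossible in the same way.

\emph{Property (ii).} For symmetric thresholds, $-r^*$ is also a slow entire solution, with $p_+$ and $p_-$ exchanged.

\emph{Property (iii).} By (i), the limits of $p_\pm(L)$ as $L\to0$ exist. The extrema $x^*(t_n^*)$ are within $\omega(L)$ of $x^*(t_n^*-L)=\theta_+$, so $x^*\to\theta_+$ uniformly. If one of the two limits were positive, then $r^*$, with $t_0^*=0$, would converge almost everywhere to a square wave or to a constant $\pm1$. The response to this limit would be identically $\theta_+$, which contradicts Lemma~\ref{lem:mono}(iii) or $|\theta_+|<1$. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:absence}}

Since $P_0>0$, the relay has hysteresis. Let $r$ be an entire solution. By Lemmas~\ref{lem:compact} and \ref{lem:count}, the count $N(n)$ is even, nonincreasing and at most $L/\underline h$. So it equals a constant $N_\infty$ for all sufficiently negative $n$. If $N_\infty=0$, then $N\equiv0$. In this case $r$ is slow, and it is the principal cycle by Theorem~\ref{thm:slow}.

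Suppose that $N_\infty\ge2$. For all sufficiently negative $n$, we then have
\begin{equation}\label{eq:fast}
 h_n+h_{n-1}\le L<P_0,\qquad \sigma_n\big(x(t_n)-\theta_n\big)\ge0 .
\end{equation}
The first inequality follows from \eqref{eq:N}. For the second, note that $x$ takes the value $\theta_n$ at the time $t_{n+N_\infty}-L\in(t_{n-1},t_n]$, and $\sigma_nx$ increases on this interval.

As the reference $r^*$, take the principal cycle for dead time \emph{zero}. It satisfies $p_++p_-=P_0$ and $x^*(t_n^*)=\theta_n$. By Lemmas~\ref{lem:record} and \ref{lem:compact}(ii), we may replace $r$ by a switching signal that satisfies \eqref{eq:fast} for all $n$ and has a record.

Suppose that it has an upper record $n$. If $n$ is even, then $h_n\ge p_+$. By \eqref{eq:fast}, this gives $h_{n+1}<p_-$, i.e., $d_{n+1}>0$, so $n+1$ is an upper record too. We may therefore assume that $n$ is odd. Since $h_n+h_{n-1}\ne P_0$, Lemma~\ref{lem:comp} with $\ell=0$ gives
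\[
 x(t_n)>x^*(t_n^*)=\theta_-,
\]
which contradicts \eqref{eq:fast}. In the same way, a lower record yields an even lower record $n$ with $x(t_n)<\theta_+$, which again contradicts \eqref{eq:fast}. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:fast}}

\subsection*{Part (i)}
By Theorem~\ref{thm:slow}, the function $L'\mapsto L'+kP(L')$ is continuous, strictly increasing and unbounded, and it tends to $kP_0$ as $L'\to0$. So the root $L_k$ exists exactly when $kP_0\le L$, and it is unique. Adding $k$ periods to the dead time does not change the output of a periodic signal. Hence the principal cycle for $L_k$ is a self-oscillation for $L$. The $L_k$ are distinct, and so are the periods $P(L_k)$.

Conversely, let a square wave of period $P$ be an entire solution. Then $N(n)$ is $2$-periodic, so it equals a constant $2k$ by Lemma~\ref{lem:count}(i). By \eqref{eq:N}, $L':=L-kP$ satisfies $0\le L'<h_n$ for all $n$. If $L'=0$, then $\theta_-=\min x<\max x=\theta_+$, so Assumption~\ref{ass:theta} holds for $L'$. The square wave is a slow entire solution for the dead time $L'$. By Theorem~\ref{thm:slow}, it is the principal cycle for $L'$, and $L'=L_k$.

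\subsection*{Part (ii)}
By Theorem~\ref{thm:slow}(ii), the cycle has the switching times $nh$ with $h=P(L_k)/2$. From now on, let $N:=2k+1\ge3$ and $a:=Nh-L=h-L_k$. Since $kP_0<L$, we have $L_k>0$ and $0<a<h$. Define
\[
 \gamma_l:=g(a+lh),\qquad \Gamma(w):=\sum_{l\ge0}\gamma_lw^l,\qquad F(w):=\Gamma(-1)+w^N\Gamma(w).
\]
We show that $F$ has a zero in the open unit disc, and then construct the solution.

\emph{Step 1: decomposition.} The sequence $\gamma$ is summable and strictly convex. Hence $\Gamma=\sum_{M\ge1}\lambda_MK_M$, where $\lambda_M:=\gamma_{M-1}-2\gamma_M+\gamma_{M+1}>0$ and $K_M(w):=\sum_{l\ge0}[M-l]^+w^l$. For $0<\psi\le\pi$,
\begin{equation}\label{eq:K}
 K_M(e^{\iu\psi})=\frac M2+\frac{1-\cos M\psi+\iu\,(M\sin\psi-\sin M\psi)}{2(1-\cos\psi)} .
\end{equation}
The real part is at least $M/2$, the imaginary part is nonnegative, and $K_2(w)=2+w$. By the maximum principle, $\re\Gamma>0$ on the closed unit disc, and $\im\Gamma(w)>0$ there whenever $\im w>0$.

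\emph{Step 2: a bound on the circle.} Let $0<\psi<\pi/N$, and suppose that $\arg\Gamma(e^{\iu\psi})=\varphi:=\pi-N\psi$. We claim that
\begin{equation}\label{eq:mod}
 |\Gamma(e^{\iu\psi})|>\Gamma(-1).
\end{equation}
At this point, $|\Gamma|=\re\Gamma+\tan(\varphi/2)\im\Gamma$. So it suffices to show that
\[
 \re K_M(e^{\iu\psi})+\tan(\varphi/2)\,\im K_M(e^{\iu\psi})\ge K_M(-1)
\]
for all $M$, strictly for $M=2$. For even $M$, this is clear from \eqref{eq:K}. For $M=2m+1$, it reads
\begin{equation}\label{eq:trig}
 \cos M\psi-\cos\psi\le\tan(\varphi/2)\,(M\sin\psi-\sin M\psi).
\end{equation}
We may assume that the left-hand side is positive. Then $|M\psi-2\pi j|<\psi$ for some integer $j\ge1$, i.e., $\xi:=\pi j-m\psi\in(0,\psi)$. From $(m+1)\psi>\pi j>Nj\psi$ we get $m\ge Nj$, and hence $\xi\le j\varphi$. Modulo $2\pi$, we have $M\psi\equiv\psi-2\xi$. Since $\psi<\pi/3$, the left-hand side of \eqref{eq:trig} equals
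\[
 2\sin\xi\,\sin(\psi-\xi)\le2j\varphi\sin\psi,
\]
while the right-hand side is at least $(\varphi/2)(M-1)\sin\psi\ge Nj\varphi\sin\psi$. As $N\ge3$, this proves \eqref{eq:trig} and \eqref{eq:mod}.

\emph{Step 3: a zero of $F$.} Consider $F_\tau(w):=\tau\Gamma(-1)+w^N\Gamma(w)$ for $0<\tau\le1$ on the sector $S:=\{|w|\le1,\ 0\le\arg w\le\pi/N\}$. On $[0,1]$ it is positive. For $w\ne0$ with $\arg w=\pi/N$, its imaginary part is negative. A zero $e^{\iu\psi}$ on the open arc would require $\arg\Gamma=\pi-N\psi$ and $|\Gamma|=\tau\Gamma(-1)$, which \eqref{eq:mod} excludes. So $F_\tau$ has no zero on $\partial S$, and its number of zeros in $S$ does not depend on $\tau$.

The map $w\mapsto w\Gamma(w)^{1/N}$ has positive derivative at $0$. For small $\tau$, it therefore takes the value $(\tau\Gamma(-1))^{1/N}e^{\iu\pi/N}$ at a small $w$ in the upper half-plane. This $w$ is a zero of $F_\tau$, and $\arg w=(\pi-\arg\Gamma(w))/N\in(0,\pi/N)$. Hence $F=F_1$ has a zero $w_0$ with $0<|w_0|<1$.

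\emph{Step 4: the solution.} Choose $\rho\in(|w_0|,1)$ such that $F$ has no zero on $|w|=\rho$. Let $X$ be the Banach space of real sequences $(u_n)_{n\le0}$ with the norm $\sup_n\rho^n|u_n|$, and put $t_n:=nh+u_n$. For small $u\in X$, we have $t_{n-N}<t_n-L<t_{n-N+1}$. By \eqref{eq:x}, the equations $y(t_n)=\theta_n$ become
\[
 \Psi(u)_n:=\sum_{l\ge0}(-1)^l\big(T(a+lh)-T(a+lh+u_n-u_{n-N-l})\big)=0,\qquad n\le0 .
\]
Since $g$ is continuous and $\sum_lg(a/2+lh)<\infty$, the map $\Psi$ is continuously differentiable from a neighborhood of $0$ in $X$ to $X$, with
\[
 (\Psi'(0)v)_n=\sum_{l\ge0}(-1)^l\gamma_l\,(v_n-v_{n-N-l}).
\]
This causal convolution multiplies the sequence $(-w)^{-n}$ by $F(w)$. So its kernel contains the nonzero element $\re\,(-w_0)^{-n}$ of $X$. By Lemma~\ref{lem:wiener}, the same convolution is invertible on two-sided sequences with the weight $\rho^n$. Extending right-hand sides by zero and restricting to $n\le0$ gives a bounded right inverse of $\Psi'(0)$ on $X$.

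By the implicit function theorem, $\Psi$ has arbitrarily small zeros $u\ne0$. By Lemma~\ref{lem:count}(ii), the corresponding signal obeys the relay law up to and including $t_0$. It extends to an entire solution in steps of length $L$, because $y$ is known $L$ time units ahead and is piecewise strictly monotone. Finally, $u_n\to0$ as $n\to-\infty$ and $u\ne0$. So the dwell times tend to $h$ but are not all equal to $h$. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:robust}}

We treat both cases together; if $L\ge P_0$, all signals below are slow. By Theorems~\ref{thm:slow} and \ref{thm:absence}, the principal cycle is the only entire solution in the class considered. We take it as the reference in \eqref{eq:d}.

(i) There is $\eps_0\in(0,\eps_1]$ such that every input obeying the law on $\R$ with tolerance $\eps_0$ has $\sup_n|d_n|\le\eta$. Otherwise, after shifting, Lemma~\ref{lem:compact}(ii) would give an entire solution with $|d_0|\ge\eta$ or $|d_1|\ge\eta$. For $\eps\le\eps_0$, Lemma~\ref{lem:local} now gives $\sup_n|d_n|\le C_0\eps$. Take $C:=C_0\max p_\pm$.

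(ii) If the claim fails for some $\delta$, there are inputs with tolerances $\eps^{(j)}\to\eps\le\eps_0$ that violate it at times tending to infinity. Shift the violating index to $0$ or $1$, and apply Lemma~\ref{lem:compact}(ii). The limit obeys the law on $\R$ with tolerance $\eps$ and has $|h_n-p_n|\ge C\eps+\delta$ for some $n$. This contradicts (i).

(iii) For each $\eps>0$, a solution obeys the law with tolerance $\eps$ from some time on. So (ii) gives $d_n\to0$.

Now let $g$ and $f$ decay exponentially. Renumber so that $|d_n|\le\eta$ for $n\ge1$, and replace $r$ before $t_0$ by the principal cycle, so that $d_n=0$ for $n\le0$. This changes $y(t_n)$ by at most $2T(t_n-t_0-L)$. Hence the left-hand side of \eqref{eq:lin} decays exponentially.

We use the notation of Appendix~\ref{app:local}. The bounds $\mu_j$ now decay exponentially, so $B(w)$ is analytic and invertible on a disc of radius larger than $1$. For $\rho<1$ close to $1$, the operator $\mathcal B^{-1}$ is therefore bounded in the seminorms $\|d\|_m:=\sup_{n\le m}\rho^{-n}|d_n|$, uniformly in $m$. Since $d_n\to0$, dominated convergence also gives $\sum_j\rho^{-j}|E_{n,j}|\to0$ as $n\to\infty$. Thus \eqref{eq:lin} yields $\|d\|_m\le C_2+\frac12\|d\|_m$, where $C_2$ absorbs finitely many initial indices and does not depend on $m$. Hence $|d_n|\le2C_2\rho^n$. \hfill$\Box$

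\section{Proof of Theorem~\ref{thm:main}}

By Theorems~\ref{thm:robust} and \ref{thm:absence}, (i) implies (ii) and (iii). Each of (ii) and (iii) implies (iv), because a self-oscillation is both a solution and an entire solution. Finally, if $L\ge P_0$, then Theorem~\ref{thm:fast}(i) with $k=1$ gives a second unimodal self-oscillation. So (iv) implies (i). \hfill$\Box$

\section{Proof of Corollary~\ref{cor:sym}}

By \eqref{eq:x}, the response to the symmetric square wave of period $P$ has the extrema $\pm\alpha(P)$, and $0<\alpha(P)<1$. By Lemma~\ref{lem:count}(ii), this wave is the principal cycle for dead time zero and thresholds $\pm\alpha(P)$. By Theorem~\ref{thm:slow}, $\alpha$ is therefore injective. It is continuous and tends to $1$ as $P\to\infty$, so it is strictly increasing. For $\theta>0$ we have $\alpha(P_0)=\theta$, and $L<P_0$ is equivalent to $\alpha(L)<\theta$. For $\theta=0$, both inequalities fail. Now apply Theorem~\ref{thm:main}. \hfill$\Box$

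\section{Proof of Corollaries~\ref{cor:test} and \ref{cor:sampled}}

In both corollaries, (R2) holds with zero tolerance. Let $L>0$, and let $r$ be constant on $(t_n-L,t_n)$, say with $n$ even. Then $y(t_n)\ge\theta_+$. By Lemma~\ref{lem:mono}(ii), $y$ is strictly increasing or identically $1$ on $[t_n,t_n+L]$. So $y>\theta_-$ on $(t_n,t_n+L]$, and (R2) forbids a switch there. By induction, $r$ is slow from $t_n$ on. Corollary~\ref{cor:test} now follows from Theorem~\ref{thm:robust}(iii).

In the sampled loop, (R1) holds immediately after each sampling instant. By Lemma~\ref{lem:mono}(i), it holds with tolerance $\omega(\tau)$ on $(\tau,\infty)$. Corollary~\ref{cor:sampled} follows from Theorem~\ref{thm:robust}(ii). \hfill$\Box$

\end{document}
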